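# Additive functional graphical models without the additivity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive regression is a standard way to avoid high-dimensional smoothing in graphical models for functional data. Outside special cases, its link with conditional independence has rested on the assumption that the conditional means are exactly additive. We determine what happens without this assumption, requiring only that the conditional maximal correlation of any two disjoint groups of curves is at most $\rho<1$. For every graph and every vertex, the worst-case size of the regression components that fall on non-neighbours is of exact order $\sqrt g\,\theta^g$, up to constants depending on $\rho$ and the degree. Here $\theta=\rho/(1+\sqrt{1-\rho^2})$, and $g$ is the length of the shortest cycle through the vertex and one of its non-neighbours. The irrepresentable condition holds automatically when $g$ is large. As a consequence, a group lasso based on estimated principal scores recovers the conditional independence graph of $p$ untruncated curves from $O(\log p)$ observations. This last result requires bounded degree, edge correlations at least $r$, girth of order at least $\log(1/r)$, and regularity of the marginal laws of single curves and of pairs.

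## 1 Introduction

Let $X=(X^1,\ldots,X^p)$ be a vector of random functions and let $V=\{1,\ldots,p\}$. The conditional independence graph of $X$ has vertex set $V$ and omits the edge $(i,j)$ exactly when
$$X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}.\tag{1.1}$$
For Gaussian data the conditional means are linear, and the graph can be found by sparse regression of each vertex on the others (Meinshausen and Bühlmann, 2006). Gaussian functional data are treated by Qiao et al. (2019) and, without truncation, by Waghmare et al. (2023).

Much of the nonparametric literature replaces linear regression by additive regression, which involves only two vertices at a time. This step has been justified in two ways. Voorman et al. (2014) for scalars, and Solea and Dette (2021) for functions, assume that all conditional means are additive and that their components reveal the graph. Selection consistency is then proved under an irrepresentable condition. Li et al. (2014), Li and Solea (2018) and Lee et al. (2023) instead replace (1.1) by a different relation, additive conditional independence. Recent methods that retain (1.1) use other structure, such as a finite-dimensional sufficient reduction (Kim and Li, 2026) or an exponential family (arXiv:2612.31809).

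Exact additivity at all $p$ vertices is a severe restriction on a joint law. It is therefore natural to ask how far additive regression is from the graph (1.1) when the law has no additive structure. We answer this question for all laws whose conditional maximal correlations are bounded by some $\rho<1$. For Gaussian data this condition follows from a bounded condition number. On graphs of bounded degree it is equivalent to a uniform spectral gap of the Gibbs sampler. It does not require $\rho$ to be small or a density to exist. Our results are the following.

1. For every graph and vertex $i$, the worst-case norm of the components on non-neighbours of $i$ is of order $\sqrt{g_i}\,\theta^{g_i}$, with constants depending on $\rho$ and the degree. Here $g_i$ is the length of the shortest cycle through $i$ and a non-neighbour of $i$.
2. An edge that lies in no triangle appears in the additive regression at least in proportion to its maximal correlation, up to an error of the same order. If $g_i$ is large, the irrepresentable condition holds.
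3. On graphs of bounded degree and sufficiently large girth, a group lasso recovers (1.1) from $O(\log p)$ observations, under a lower bound on the edge correlations and regularity of the one- and two-curve marginals. No eigenvalue gaps are needed.

The third result concerns the untruncated curves. For such graphs it settles the question of Solea and Dette (2021) whether guarantees are possible beyond the truncated model, and it does so without their additivity and irrepresentability assumptions.

The closest earlier results concern discrete data. Loh and Wainwright (2013) proved that a generalized inverse covariance matrix respects the graph when all separators are single vertices, which corresponds to $g_i=\infty$. Tao et al. (2021) related the two notions of independence for binary fields with linear conditional means. Meng et al. (2023) studied selection consistency of the linear lasso for paramagnetic zero-field Ising models on tree-like graphs. Their population calculation uses the tree formula and does not quantify the effect of cycles. Large girth and correlation decay are also used, with other algorithms, by Netrapalli et al. (2010) and Anandkumar et al. (2012).

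The full cycle length in the exponent is what one expects from Ornstein–Zernike theory, where an inverse correlation is expanded at low density in two-connected diagrams (Hansen and McDonald, 2013). Our proof uses no expansion. It borrows a random-sign argument from Bradley (1992), a Chebyshev argument from Demko et al. (1984) and the primal–dual construction of Wainwright (2009). The main new step is Lemma 6.4, which shows that an interaction between neighbours is contracted along both arcs of a cycle before it can correlate with a single vertex.

Section 2 defines the population quantities and Section 3 the estimator. The results are stated in Section 4 and their limits are discussed in Section 5. All proofs are in the Appendix.

## 2 Additive regression in functional graphical models

Let $p\ge2$ and let each $X^j$ take values in $\mathcal L^2([0,1])$. For $S\subset V$, let $L^2(S)$ be the space of square-integrable real functions of $X^S=(X^j)_{j\in S}$, and let $E_S$ be conditional expectation given $X^S$. We write $E_j=E_{\{j\}}$ and $\mathcal H_j=\{f\in L^2(\{j\}):Ef=0\}$. Norms and inner products of random variables are those of $L^2(P)$, and operators carry the operator norm.

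**Definition 2.1.** $X$ follows a functional graphical model with respect to $G=(V,\mathsf E)$ if (1.1) holds for all distinct non-adjacent $i,j$.

Let $N_i$ be the set of neighbours of $i$, and put $d_i=|N_i|$ and $\bar N_i=N_i\cup\{i\}$. Define
$$g_i=\text{length of the shortest cycle containing $i$ and a vertex outside }\bar N_i,$$
with $g_i=\infty$ if there is none. Thus $g_i\ge4$, and $g_i$ is at least the girth. Triangles alone do not make $g_i$ small. For example, $g_i=\infty$ if $G$ consists of cliques glued at single vertices in a tree-like pattern.

Let $R_{jk}:\mathcal H_k\to\mathcal H_j$ be the restriction of $E_j$, and let $R=(R_{jk})$ act on $\bigoplus_j\mathcal H_j$. The norm $r_{jk}=\|R_{jk}\|$ is the maximal correlation of $X^j$ and $X^k$. Under Assumption 4.1 below, $R$ has a bounded inverse, so the following minimizer exists and is unique.

**Definition 2.2.** For $f\in\mathcal H_i$, let $(B_{ij}f)_{j\ne i}$ minimize $\|f-\sum_{j\ne i}h_j\|$ over $h_j\in\mathcal H_j$. The additive bias at $i$ is
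$$\mathrm{bias}_i=\sup_{\|f\|\le1}\Big(\sum_{k\notin\bar N_i}\|B_{ik}f\|^2\Big)^{1/2}.$$

Solea and Dette (2021) take $f$ to be a principal score of $X^i$. They assume that $\sum_jB_{ij}f$ equals the conditional mean of $f$, and that each term is again additive in the scores of $X^j$. We assume neither.

**Remark 2.1.** The graph of additive conditional independence is the support of $\Theta=R^{-1}$. Since $\Theta_{ji}=-B_{ij}\Theta_{ii}$ and $\Theta_{ii}\succeq I$, we have $\|B_{ij}\|\le\|\Theta_{ji}\|\le\|\Theta\|\,\|B_{ij}\|$. Our population results therefore apply to that graph as well.

**Example 2.1.** Let $0<\theta<1$ and $g\ge4$. Take independent standard Gaussian sequences $(\zeta_k)_{k=0}^{g-1}$ and $(\zeta'_k)_{k=1}^{g}$, both with correlations $\theta^{|k-l|}$. On the cycle $0,1,\ldots,g-1$, give the curve at $0$ the scores $(\zeta_0,\zeta'_g)$ and the curve at $k\ge1$ the scores $(\zeta_k,\zeta_k')$. The conditional independence graph is the cycle.

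For $f=\zeta_0\zeta'_g$ and $k,l\ge1$,
$$E_kf=\theta^g\zeta_k\zeta_k',\qquad E_k(\zeta_l\zeta_l')=\theta^{2|k-l|}\zeta_k\zeta_k'.$$
Hence $B_{0k}f=w_k\zeta_k\zeta'_k$, where $\sum_l\theta^{2|k-l|}w_l=\theta^g$. The interior rows of the inverse of the matrix $(\theta^{2|k-l|})$ sum to $(1-\theta^2)/(1+\theta^2)$. Each of the $g-3$ non-neighbours of $0$ therefore receives a false component of norm
$$\|B_{0k}f\|=\frac{1-\theta^2}{1+\theta^2}\,\theta^g.\tag{2.1}$$

## 3 Estimation and computation

We observe $n$ independent copies of $X$. For each $j$ choose a finite-dimensional dictionary $\mathcal D_j\subset\mathcal H_j$. Let $\|\cdot\|_n^2$ denote the empirical variance, so that dictionary elements need only be known up to constants. For a response $f\in\mathcal D_i$ with $\|f\|_n=1$, minimize
$$\frac12\Big\|f-\sum_{j\ne i}h_j\Big\|_n^2+\lambda\sum_{j\ne i}\|h_j\|_n,\qquad h_j\in\mathcal D_j,\tag{3.1}$$
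and let $\hat N_i(f)$ be the set of $j$ with $h_j\neq0$. This is the group lasso of Ravikumar et al. (2009).

Following Breiman and Friedman (1985), we also transform the response. Let $\hat f_{ij}\in\mathcal D_i$, with $\|\hat f_{ij}\|_n=1$, attain the largest empirical correlation between $\mathcal D_i$ and $\mathcal D_j$. The estimated edge set is
$$\hat{\mathsf E}=\{(i,j):j\in\hat N_i(\hat f_{ij})\text{ or }i\in\hat N_j(\hat f_{ji})\}.\tag{3.2}$$
A vertex with $\mathcal D_j=\{0\}$ is left isolated.

For curves of norm at most one, the dictionaries can be built as follows. Split the sample into three equal parts and choose parameters $m,h,\omega$.

1. On the first part, compute the leading eigenfunctions $\hat\phi^j_1,\ldots,\hat\phi^j_m$ of the empirical version of $\Sigma^j=E(X^j\otimes X^j)$. The scores $\langle X^j,\hat\phi^j_q\rangle$ form a vector in $[-1,1]^m$.
2. Cut $[-1,1]^m$ into cubes of diameter at most $h$. Using the second part, merge all cubes with relative frequency below $2\omega$ into the most frequent cube. Let $\mathcal D_j$ consist of the centred functions of the scores that are constant on the resulting cells.
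3. On the third part, solve the $p(p-1)$ convex problems in (3.2).

## 4 Statistical guarantees

Our population results need a single assumption.

**Assumption 4.1.** There is $\rho\in(0,1)$ such that, for all disjoint $S,T,C\subset V$ and all $F\in L^2(S\cup C)$ with $E_CF=0$,
$$\|E_{T\cup C}F\|\le\rho\|F\|.$$

In words, the maximal correlation of $X^S$ and $X^T$ given $X^C$ is at most $\rho$. The assumption is invariant under injective measurable transformations of the individual curves. We write
$$\kappa=\frac{1+\rho}{1-\rho},\qquad\theta=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad\tau_L=\frac{2\theta^L}{1+\theta^{2L}}.$$
Note that $\rho=2\theta/(1+\theta^2)$ and $\sqrt{1-\rho^2}=(1-\theta^2)/(1+\theta^2)$.

**Proposition 4.1.**

(a) Let $X$ be Gaussian. Suppose that $a\sum_j\mathrm{var}\,\xi_j\le\mathrm{var}\sum_j\xi_j\le b\sum_j\mathrm{var}\,\xi_j$ for all linear functionals $\xi_j$ of $X^j$, where $0<a<b$. Then Assumption 4.1 holds with $\kappa=b/a$.

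(b) Let $X$ follow a functional graphical model with degrees at most $\Delta$, where $\Delta\ge1$. Suppose that for some $\gamma>0$
$$\gamma\|F-E_CF\|^2\le\sum_{j\notin C}\|F-E_{V\setminus\{j\}}F\|^2\quad\text{for all }C\subset V,\ F\in L^2(V).\tag{4.1}$$
Then Assumption 4.1 holds with $\rho=(1+\gamma/\Delta^2)^{-1/2}$. Conversely, Assumption 4.1 implies (4.1) with $\gamma=(1-\rho)^{\lceil\log_2(\Delta+1)\rceil}$.

Inequality (4.1) is a spectral gap for the Gibbs sampler. It holds with $\gamma$ independent of $p$ under Dobrushin's condition (Wu, 2006). This covers densities proportional to $\exp\sum_{i<j}\psi_{ij}(x^i,x^j)$, with respect to any product measure on curves, when $\max_i\sum_j\tanh\|\psi_{ij}\|_\infty$ is bounded below one. It also holds for ferromagnetic Ising models throughout the tree uniqueness regime (Mossel and Sly, 2013).

Put $K_i=(1-\rho^2)^{-1}$ if $i$ lies in no triangle, and $K_i=(1-\rho)^{-\lceil\log_2d_i\rceil}$ otherwise. Define
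$$\beta_i(g)=8\kappa^{5/2}(K_id_i\,g)^{1/2}\,\theta^{g-2}.$$
The following theorem is our main result.

**Theorem 4.1.** Let $X$ follow a functional graphical model with respect to $G$ and satisfy Assumption 4.1. Let $i\in V$, put $N=N_i$, and let $g$ be an integer with $4\le g\le g_i$.

(a) We have $\mathrm{bias}_i\le\beta_i(g)$. In particular, $\mathrm{bias}_i=0$ if $g_i=\infty$.

(b) If the edge $(i,j)$ lies in no triangle, then $\|B_{ij}\|\ge r_{ij}/\kappa-2\beta_i(g)$.

(c) For all $k\notin\bar N_i$ and $z\in\bigoplus_{j\in N}\mathcal H_j$,
$$\|R_{kN}R_{NN}^{-1}z\|\le\big(\rho+2\sqrt{\kappa d_i}\,\theta^{g/2-1}\big)\max_{j\in N}\|z_j\|.$$

(d) Conversely, take any $\rho\in(0,1)$, any graph $G$ and any vertex $i$ with $g_i<\infty$. There is a law with conditional independence graph $G$ that satisfies Assumption 4.1 and has
$$\mathrm{bias}_i\ge\sqrt{(1-\rho^2)(g_i-3)}\;\theta^{g_i}.$$

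Parts (a) and (d) match up to a factor depending only on $\rho$ and $d_i$. Thus Example 2.1 is essentially the worst case on every graph, however many cycles the graph has. Part (c) is the irrepresentable condition for (3.1) once $g$ is large.

When $g_i$ is small, false components are still confined to the vicinity of $i$. The next bound does not involve the degrees.

**Proposition 4.2.** Let $X$ be as in Theorem 4.1 and let $i,k,v$ be distinct. If every path from $i$ to $k$ that avoids $v$ has length at least $L\ge1$, then $\|B_{ik}\|\le\sqrt\kappa\,\tau_L$.

We now turn to the estimator. Let $P_j$ be the orthogonal projection of $\mathcal H_j$ onto $\mathcal D_j$.

**Assumption 4.2.** The dictionaries are fixed. For some $M\ge1$ and $\varepsilon\ge0$, we have $\|f\|_\infty^2\le M\|f\|^2$ for all $f\in\mathcal D_j$, and $\|(I-P_j)R_{jk}\|\le\varepsilon$ for all $j\ne k$.

**Theorem 4.2.** Let $X$ follow a functional graphical model with degrees at most $\Delta$, where $\Delta\ge1$, and let Assumptions 4.1 and 4.2 hold. There are constants $c_1=c_1(\rho,\Delta)$ and $c_2=c_2(\rho)$ with the following property. Let $g\ge4$, $\delta\in(0,1)$ and
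$$c_1\sqrt g\,\theta^g+c_2\sqrt\Delta\Big(\varepsilon+\sqrt{\frac{M\log(pM/\delta)}{n}}\Big)\le\lambda\le1.\tag{4.2}$$
With probability at least $1-\delta$, the following hold simultaneously for all $i$ with $g_i\ge g$ and all responses $f$.

(a) The minimizer of (3.1) is unique and $\hat N_i(f)\subset N_i$.

(b) If $j\in N_i$ and $\|B_{ij}f\|>4\kappa\sqrt\Delta\,\lambda$, then $j\in\hat N_i(f)$.

(c) If the edge $(i,j)$ lies in no triangle and $r_{ij}\ge11\kappa^2\lambda$, then $j\in\hat N_i(\hat f_{ij})$.

For the dictionaries of Section 3, Assumption 4.2 follows from regularity of the marginals.

**Assumption 4.3.** (i) Each curve has norm at most one, and the $q$th eigenvalue of $\Sigma^j$ is at most $c_0q^{-\nu}$ for some $\nu>1$.

(ii) For every $t>0$ there is $A(t)\ge1$ with the following property. For $j\ne k$ and $f\in\mathcal H_k$ with $\|f\|\le1$, some $u$ that is bounded by $A(t)$ and $A(t)$-Lipschitz satisfies $\|E_jf-u(X^j)\|\le t$.

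The norm bound can be arranged by the map $x\mapsto x/(1+\|x\|)$, which leaves the graph unchanged. For a single law, (ii) holds whenever the $R_{jk}$, $j\ne k$, are compact, because bounded Lipschitz functions are dense in $L^2$.

**Corollary 4.1.** Let Assumptions 4.1 and 4.3 hold. Suppose that the conditional independence graph $(V,\mathsf E)$ has degrees at most $\Delta$ and girth at least $g\ge4$, and that
$$r_{ij}\ge r\ge33\kappa^2c_1\sqrt g\,\theta^g\quad\text{for all }(i,j)\in\mathsf E,$$
where $r\in(0,1]$. There are tuning parameters and a constant $C$, depending only on $\rho,\Delta,r,c_0,\nu$ and $A(\cdot)$, such that the procedure of Section 3 satisfies $P(\hat{\mathsf E}=\mathsf E)\ge1-\delta$ whenever $n\ge C\log(p/\delta)$.

**Remark 4.1.** (1) Fix $\rho$ and $\Delta\ge2$, and consider graphs of girth at least $g\ge4$ whose edges have $r_{ij}\ge r$. By Theorem 4.1, thresholding $\|B_{ij}\|$ at $r/(2\kappa)$ gives the true graph if $4\kappa\max_i\beta_i(g)<r$. If $r\le\sqrt{1-\rho^2}\,\theta^g$, add to Example 2.1 an independent Gaussian pair with correlation $r$. By (2.1), no threshold works. As $r\to0$, the critical girth for thresholded additive regression is therefore
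$$(1+o(1))\,\frac{\log(1/r)}{\log(1/\theta)}.$$

(2) Assumption 4.1 is preserved when vertices are merged. In a graph with short cycles, one may merge neighbours of $i$ that are joined by short paths outside $\bar N_i$. Theorem 4.1(a) then applies to the regression that includes interactions only within these groups.

## 5 Conclusions

Under a bound on conditional maximal correlations, the worst-case error of additive regression at a vertex is determined, up to constants, by one cycle length. On graphs of large girth the three conditions behind additive neighbourhood selection can be dropped: additivity, visibility of the edges in the additive components, and irrepresentability.

The results have limits. Assumption 4.1 does not hold uniformly in $p$ for fields with long-range order. On graphs with short cycles, such as lattices, Theorem 4.1(d) shows that the bias is real, and we do not claim exact recovery there. The constant in Corollary 4.1 can be large, since the dictionaries contain general functions of $m$ scores. Splines that are additive in the scores may be used instead whenever they satisfy Assumption 4.2. We do not know whether the dependence on the degree in Theorem 4.1(a) can be removed, and we have treated only fully observed curves.

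## 6 Appendix: Proofs

### 6.1 Auxiliary results

In this subsection $X$ follows a functional graphical model with respect to $G$ and satisfies Assumption 4.1.

**Lemma 6.1.** (a) If $C$ separates $S$ from $T$ in $G$, then $X^S\perp\!\!\!\perp X^T\mid X^C$.

(b) Let $C,V_1,V_2,\ldots$ be disjoint, and let $F_m\in L^2(V_m\cup C)$ satisfy $E_CF_m=0$. For all signs $s_m$,
$$\kappa^{-1}\Big\|\sum s_mF_m\Big\|^2\le\Big\|\sum F_m\Big\|^2\le\kappa\Big\|\sum s_mF_m\Big\|^2.$$
The same inequalities hold with $\sum\|F_m\|^2$ in place of $\|\sum s_mF_m\|^2$. In particular, $\kappa^{-1}I\preceq R\preceq\kappa I$.

*Proof.* (a) Suppose that $X^W\perp\!\!\!\perp X^S\mid X^{T\cup C}$ and $X^W\perp\!\!\!\perp X^T\mid X^{S\cup C}$. For $h\in L^2(W)$, the function $F=E_{S\cup T\cup C}h-E_Ch$ lies in both $L^2(S\cup C)$ and $L^2(T\cup C)$. Hence $\|F\|\le\rho\|F\|$, so $F=0$. This is the intersection property, under which the pairwise Markov property implies the global one (Lauritzen, 1996, Theorem 3.7).

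(b) Let $F_+$ and $F_-$ be the sums of the $F_m$ with $s_m=1$ and $s_m=-1$. Both $\|F_++F_-\|^2$ and $\|F_+-F_-\|^2$ lie between $1-\rho$ and $1+\rho$ times $\|F_+\|^2+\|F_-\|^2$. This gives the first claim. Averaging over independent uniform signs gives the second. ∎

**Lemma 6.2.** Let $S,T,C$ be disjoint, and suppose that every path from $S$ to $T$ avoiding $C$ has length at least $L\ge1$. If $F\in L^2(S\cup C)$ and $E_CF=0$, then $\|E_{T\cup C}F\|\le\tau_L\|F\|$.

*Proof.* For $0\le m<L$, let $V_m$ be the set of vertices at distance $m$ from $S$ in $G-C$. Let $V_L\supset T$ be the rest of $V\setminus C$. Put
$$\mathcal M_m=\{F\in L^2(V_m\cup C):E_CF=0\},$$
and define $\Gamma$ on $\bigoplus_m\mathcal M_m$ by $\langle x,\Gamma x\rangle=\|\sum x_m\|^2$. Its block $\Gamma_{lm}$ is the restriction of $E_{V_l\cup C}$ to $\mathcal M_m$. Let $J$ multiply the $m$th coordinate by $(-1)^m$. By Lemma 6.1(b), $\Gamma$ has a bounded inverse and $\kappa^{-1}\Gamma\preceq J\Gamma J\preceq\kappa\Gamma$.

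For $l<m<l'$, the set $V_m\cup C$ separates $V_l$ from $V_{l'}$, so $\Gamma_{ll'}=\Gamma_{lm}\Gamma_{ml'}$. The Schur complement of $\Gamma_{mm}=I$ therefore does not link indices below $m$ with indices above $m$. Its inverse is a principal submatrix of $\Gamma^{-1}$. Hence $\Gamma^{-1}$ is block tridiagonal.

Take any closed subspaces $\mathcal M'_m\subset\mathcal M_m$, and let $Q$ be the compression of $\Gamma^{-1}$ to $\bigoplus\mathcal M_m'$. Then $Q$ is tridiagonal and $\kappa^{-1}Q\preceq JQJ\preceq\kappa Q$. Write $Q=D-O$, where $D$ is the block diagonal part. Since $JQJ=D+O$, we get $-\rho D\preceq O\preceq\rho D$. Thus $W=D^{-1/2}OD^{-1/2}$ is tridiagonal, $\|W\|\le\rho$, and $Q^{-1}=D^{-1/2}(I-W)^{-1}D^{-1/2}$.

Let $q(t)=T_L(t/\rho)/T_L(1/\rho)$, where $T_L$ is the Chebyshev polynomial. Since $1/\rho=(\theta+\theta^{-1})/2$, we have $\|q(W)\|\le1/T_L(1/\rho)=\tau_L$. The polynomial $(1-q(t))/(1-t)$ has degree $L-1$, so its value at $W$ has a zero $(0,L)$ block. The $(0,L)$ block of $(I-W)^{-1}$ thus equals that of $(I-W)^{-1/2}q(W)(I-W)^{-1/2}$. Therefore
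$$|\langle x,Q^{-1}y\rangle|\le\tau_L\langle x,Q^{-1}x\rangle^{1/2}\langle y,Q^{-1}y\rangle^{1/2},\qquad x\in\mathcal M_0',\ y\in\mathcal M_L'.\tag{6.1}$$
With $\mathcal M_m'=\mathcal M_m$ we have $Q^{-1}=\Gamma$, and the lemma follows. ∎

**Lemma 6.3.** Let $N=N_i$. Every $F\in L^2(N)$ satisfies $\mathrm{var}\,F\le K_i\sum_{j\in N}\|F-E_{N\setminus\{j\}}F\|^2$.

*Proof.* Put $e(S)=\|F-E_{N\setminus S}F\|^2$. Take disjoint $S,T\subset N$, and let $C=N\setminus(S\cup T)$ and $F_0=F-E_CF$. Two orthogonal projections whose product has norm at most $\rho$ have a sum of norm at most $1+\rho$. Hence
$$e(S)+e(T)=2\|F_0\|^2-\|E_{T\cup C}F_0\|^2-\|E_{S\cup C}F_0\|^2\ge(1-\rho)\,e(S\cup T).\tag{6.2}$$
Repeated halving of $N$ gives the constant $(1-\rho)^{-\lceil\log_2d_i\rceil}$.

If $i$ lies in no triangle, the $X^j$, $j\in N$, are independent given $X^{V\setminus N}$. Assumption 4.1 and the Efron–Stein inequality then give
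$$(1-\rho^2)\,\mathrm{var}\,F\le\|F-E_{V\setminus N}F\|^2\le\sum_{j\in N}\|F-E_{V\setminus\{j\}}F\|^2\le\sum_{j\in N}e(\{j\}).\qquad∎$$

A single application of Lemma 6.2 gives only about half the cycle length in the exponent. The next lemma obtains the full length.

**Lemma 6.4.** Let $4\le g\le g_i$, and partition $N_i$ into non-empty sets $S,T$. Let $F\in L^2(N_i)$ satisfy $E_SF=E_TF=0$. Then every $Z=\sum_{k\notin\bar N_i}z_k$ with $z_k\in\mathcal H_k$ and $\sum\|z_k\|^2\le1$ satisfies
$$|\langle F,Z\rangle|\le\alpha\|F\|,\qquad\alpha=\frac{4\sqrt{\kappa(g-3)}}{1-\rho}\,\theta^{g-3}.$$

*Proof.* Put $\ell=g-2$. For $u\notin\bar N_i$, let $\sigma(u)$ be the distance from $S$ to $u$ in $G-(T\cup\{i\})$, possibly infinite. Define $V_0=S$, $V_\ell=T$ and
$$V_m=\{u\notin\bar N_i:\min(\sigma(u),\ell-1)=m\},\qquad1\le m\le\ell-1.$$
If $u\notin\bar N_i$ is adjacent to $T$ and $\sigma(u)<\infty$, then $u$ lies on a cycle of length $\sigma(u)+3$ through $i$. Hence every $u\notin\bar N_i$ adjacent to $T$ belongs to $V_{\ell-1}$. It follows that each edge of $G-i$ lies within a layer, joins consecutive layers, or joins $S$ to $T$. The vertex $i$ is adjacent only to $S\cup T$.

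Fix $1\le m\le\ell-1$ and put $H=E_{V_{m-1}\cup T}F$. We claim that
$$E_{V_m}F=E_{V_m}H\qquad\text{and}\qquad\|H\|\le\tau_{m-1}\|F\|.$$
For $m=1$ this is trivial, since $H=F$ and $\tau_0=1$. For $m\ge2$, the identity holds because $V_{m-1}\cup T$ separates $S$ from $V_m$. The inequality is Lemma 6.2 with $C=T$, since $E_TF=0$.

Now write $H=E_{V_{m-1}}F+H'$. Then $H'\in L^2(V_{m-1}\cup T)$, $E_{V_{m-1}}H'=0$ and $\|H'\|\le\|H\|$. A path from $V_m$ to $T$ that avoids $V_{m-1}$ has length at least $\ell-m$. Lemma 6.2 with $C=V_{m-1}$ gives $\|E_{V_m}H'\|\le\tau_{\ell-m}\|H\|$. Applying Assumption 4.1 to the centred function $E_{V_{m-1}}F$, we obtain
$$\|E_{V_m}F\|\le\rho\,\|E_{V_{m-1}}F\|+\tau_{m-1}\tau_{\ell-m}\|F\|.$$
Here $\tau_{m-1}\tau_{\ell-m}\le4\theta^{g-3}$ for every $m$, and $E_{V_0}F=0$. By induction,
$$\|E_{V_m}F\|\le\frac{4\theta^{g-3}}{1-\rho}\|F\|.$$

Finally, let $Z_m=\sum_{k\in V_m}z_k$. Then $\langle F,Z\rangle=\sum_m\langle E_{V_m}F,Z_m\rangle$. There are $g-3$ terms, so Lemma 6.1(b) and the Cauchy–Schwarz inequality give $\sum_m\|Z_m\|\le\sqrt{\kappa(g-3)}$. ∎

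### 6.2 Proof of Theorem 4.1

For $f\in\mathcal H_i$, let $f^*=R_{NN}^{-1}R_{Ni}f$ be the additive regression of $f$ on the neighbours only, extended by zero outside $N$. Its residual $U=f-\sum_{j\in N}f_j^*$ satisfies $\|U\|\le\|f\|$ and $E_jU=0$ for $j\in N$.

**(a)** We first show that
$$\Big(\sum_{k\notin\bar N_i}\|E_kU\|^2\Big)^{1/2}\le\kappa^{-1}\beta_i(g)\|f\|.\tag{6.3}$$
By the Markov property, $E_{V\setminus\{i\}}U=E_NU$. This vanishes if $d_i\le1$, so assume $d_i\ge2$.

Let $Z$ be as in Lemma 6.4 and fix $j\in N$. The space $\mathcal H_j+L^2(N\setminus\{j\})$ is closed because $\rho<1$. Its orthogonal complement in $L^2(N)$ consists of the $F$ with $E_jF=E_{N\setminus\{j\}}F=0$. Lemma 6.4 therefore yields
$$E_NZ=a_j+a_j'+e_j,\qquad a_j\in\mathcal H_j,\quad a_j'\in L^2(N\setminus\{j\}),\quad\|e_j\|\le\alpha.$$
Put $Y=E_NZ-\sum_{j\in N}a_j$. Then $EY=0$, and $Y-e_j\in L^2(N\setminus\{j\})$ for every $j\in N$. Lemma 6.3 gives $\|Y\|\le\sqrt{K_id_i}\,\alpha$.

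The function $E_NU$ is the component of $E_Nf$ orthogonal to $\sum_{j\in N}\mathcal H_j$. It is thus orthogonal to each $a_j$ and has norm at most $\rho\|f\|$. Consequently
$$|\langle U,Z\rangle|=|\langle E_NU,E_NZ\rangle|=|\langle E_NU,Y\rangle|\le\rho\sqrt{K_id_i}\,\alpha\|f\|.$$
Take the supremum over $Z$, and use $\rho\le2\theta$ and $(1-\rho)^{-1}\le\kappa$. This proves (6.3).

The normal equations give $\sum_{l\ne i}R_{kl}(B_{il}f-f_l^*)=E_kU$ for all $k\ne i$. Since $R\succeq\kappa^{-1}I$,
$$\Big(\sum_{k\ne i}\|B_{ik}f-f_k^*\|^2\Big)^{1/2}\le\beta_i(g)\|f\|,\tag{6.4}$$
which implies (a). If $g_i=\infty$, let $g\to\infty$.

**(b)** Since $(i,j)$ lies in no triangle, every path from $j$ to $N\setminus\{j\}$ that avoids $i$ has length at least $g-2$. Lemma 6.2 with $C=\{i\}$ gives
$$\|E_jZ-E_jE_iZ\|\le\tau_{g-2}\|Z\|\qquad\text{for all }Z\in L^2(\bar N_i\setminus\{j\}).\tag{6.5}$$
The self-adjoint operator $\Lambda=I-R_{iN}R_{NN}^{-1}R_{Ni}$ satisfies $\Lambda f=E_iU$ and $\langle f,\Lambda f\rangle=\|U\|^2\ge\|f\|^2/\kappa$.

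Apply (6.5) to $Z=U+f_j^*$. We have $E_jZ=f_j^*$ and $E_iZ=\Lambda f+R_{ij}f_j^*$. Lemma 6.1(b), used twice, gives $\|Z\|\le\kappa\|U\|\le\kappa\|f\|$. Hence
$$\|R_{ji}\Lambda f\|\le\|(I-R_{ji}R_{ij})f^*_j\|+\kappa\tau_{g-2}\|f\|\le\|f_j^*\|+\beta_i(g)\|f\|.$$
Since $\|R_{ji}\Lambda\|\ge r_{ij}/\kappa$, the claim follows from (6.4).

**(c)** Let $a=R_{NN}^{-1}z$, $Y=\sum_{j\in N}a_j$ and $\mu=\max_j\|z_j\|$. Then $E_jY=z_j$ for $j\in N$, and $\|Y\|^2=\langle z,R_{NN}^{-1}z\rangle\le\kappa d_i\mu^2$. We must bound $E_kY$, which is zero if $k$ is not connected to $N$.

Otherwise, consider the paths from $k$ to $N$ that meet $\bar N_i$ only at their last vertex. Let $j$ be the endpoint of a shortest one. Such a path to $l\ne j$, together with the shortest one and the edges $(i,j)$ and $(i,l)$, contains a cycle through $i$ and a vertex outside $\bar N_i$. Its length is therefore at least $g/2-1$. Every path from $k$ to $N\setminus\{j\}$ that avoids $j$ begins with a path of this kind. Lemma 6.2 with $C=\{j\}$ now gives
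$$\|E_kY\|\le\|E_kz_j\|+\|E_k(Y-E_jY)\|\le\rho\mu+2\theta^{g/2-1}\sqrt{\kappa d_i}\,\mu.$$

**(d)** Choose a cycle attaining $g_i$. By minimality it contains exactly two neighbours of $i$. Place Example 2.1 on this cycle, with $i$ as vertex $0$. For each edge of $G$, add an independent standard Gaussian pair with correlation $\theta$, as one further score at each endpoint. The precision matrix is the direct sum of those of the independent pieces, so the conditional independence graph is $G$.

The correlation matrix of each piece has its spectrum in $[\frac{1-\theta}{1+\theta},\frac{1+\theta}{1-\theta}]$. The ratio of these endpoints is $\kappa$, so Proposition 4.1(a) gives Assumption 4.1. The added scores are independent of the two sequences and do not change the conditional expectations in Example 2.1. The claim follows from (2.1). ∎

### 6.3 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* (a) Let $\xi$ and $\xi'$ be the residuals of $\sum_{j\in S}\xi_j$ and $\sum_{j\in T}\xi_j$ after linear regression on $X^C$. Both variances $\mathrm{var}(\xi\pm\xi')$ lie between $a$ and $b$ times $\sum_{j\in S\cup T}\mathrm{var}\,\xi_j$. Scaling $\xi$ and $\xi'$ to equal variance gives $|\mathrm{corr}(\xi,\xi')|\le(b-a)/(b+a)$. Given $X^C$, the law is Gaussian with these residual covariances. For Gaussian families, maximal correlation equals the largest linear correlation (Kolmogorov and Rozanov, 1960).

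(b) We use the detectability lemma (Anshu et al., 2016). It states that if $\Pi_1,\ldots,\Pi_s$ are orthogonal projections, each commuting with all but at most $\Delta$ of the others, then $\Phi=\Pi_s\cdots\Pi_1F$ satisfies
$$\sum_j\|\Phi-\Pi_j\Phi\|^2\le\Delta^2(\|F\|^2-\|\Phi\|^2).$$
By (1.1), the projections $\Pi_j=E_{V\setminus\{j\}}$ commute for non-adjacent vertices.

Enlarge $T$ so that $S\cup T\cup C=V$. Take $F\in L^2(S\cup C)$ with $E_CF=0$, and $F'\in L^2(T\cup C)$. Put $\Phi=\prod_{j\in S}\Pi_j\prod_{j\in T}\Pi_jF$. Then $\langle\Phi,F'\rangle=\langle F,F'\rangle$ and $E_C\Phi=0$. By (4.1), $\gamma\|\Phi\|^2\le\Delta^2(\|F\|^2-\|\Phi\|^2)$, which gives the stated $\rho$.

For the converse, split $V\setminus C$ into at most $\Delta+1$ sets without internal edges. Apply (6.2), whose proof works with $V$ in place of $N$, by repeatedly halving this family of sets. Then apply the conditional Efron–Stein inequality within each set. ∎

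*Proof of Proposition 4.2.* Use the construction of Lemma 6.2 with $S=\{i\}$, $T=\{k\}$ and $C=\{v\}$. Let $\mathcal N_m\subset\mathcal M_m$ be the closed span of the functions $h-E_vh$ with $h\in\mathcal H_u$ and $u\in V_m\setminus\{i,k\}$. Put $\mathcal M_m'=\mathcal M_m\ominus\mathcal N_m$. Then $Q^{-1}$ is a Schur complement of $\Gamma$, namely the Gram operator of the residuals after projection on $\sum_m\mathcal N_m$.

Moreover, $\sum_{u\ne i,k}\mathcal H_u$ is the orthogonal sum of $\mathcal H_v$ and $\sum_m\mathcal N_m$. Write $f^\perp$ for the residual after projection on this space. By (6.1),
$$|\langle f^\perp,h^\perp\rangle|\le\tau_L\|f^\perp\|\|h^\perp\|\qquad\text{for }f\in\mathcal H_i,\ h\in\mathcal H_k.$$
For $h=B_{ik}f$, the normal equations give $\langle f^\perp,h^\perp\rangle=\|h^\perp\|^2$, so $\|h^\perp\|\le\tau_L\|f\|$. Finally, $\|h\|\le\sqrt\kappa\|h^\perp\|$ by Lemma 6.1(b). ∎

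### 6.4 Sample design operators and proof of Theorem 4.2

*Step 1: concentration.* Let $\hat\Sigma=(\hat\Sigma_{jk})$ be the empirical covariance operator on $\bigoplus_j\mathcal D_j$. Its population version has blocks $\Sigma_{jk}=P_jR_{jk}P_k$.

For a set $S$ of $s$ vertices, stack orthonormal bases of the $\mathcal D_j$, $j\in S$, and the constant $1$ into a random vector. By Assumption 4.2, its dimension and its squared length are at most $2Ms$. Its second moment matrix has norm at most $\kappa$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns the mean of $n$ i.i.d. centred symmetric $q\times q$ matrices with norm at most $b$ and second moment of norm at most $v$. It states that the norm of this mean exceeds $t$ with probability at most $2q\exp\{-nt^2/(2v+2bt/3)\}$. Here $q,b\le2Ms$ and $v\le2\kappa Ms$. Empirical centring adds at most $t^2$ to the error, so for $t\le1$
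$$P(\|\hat\Sigma_{SS}-\Sigma_{SS}\|>2t)\le4Ms\exp\{-nt^2/(6\kappa Ms)\}.$$

Put $a=2\sqrt{30\kappa M\log(pM/\delta)/n}$. For $c_2$ large, (4.2) gives $a\sqrt{\Delta+1}\le1/(2\kappa)$. A union bound shows that, with probability at least $1-\delta$, we have $\|\hat\Sigma_{SS}-\Sigma_{SS}\|\le a\sqrt{|S|}$ for all pairs $S$ and all sets $S=\bar N_i$. We work on this event.

Let $\hat R_{jk}=\hat\Sigma_{jj}^{-1/2}\hat\Sigma_{jk}\hat\Sigma_{kk}^{-1/2}$, extended by zero on $\mathcal H_k\ominus\mathcal D_k$. Since $\|\hat R_{jk}\|\le1$ and $\|\hat\Sigma_{jj}^{1/2}-I\|\le\sqrt2a$, we have $\|\hat R_{jk}-\hat\Sigma_{jk}\|\le3\sqrt2a$. Also $\|\Sigma_{jk}-R_{jk}\|\le2\varepsilon$ for $j\neq k$. Hence
$$\|\hat R_{jk}-R_{jk}\|\le\eta:=2\varepsilon+6a,\qquad j\ne k.$$
Since $\hat\Sigma_{\bar N_i\bar N_i}\succeq I/(2\kappa)$ and $\hat\Sigma_{jj}\preceq\frac32I$, we also have $\hat R_{\bar N_i\bar N_i}\succeq I/(3\kappa)$ on the dictionaries.

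By (4.2), which implies $\theta^g\le1/c_1$, we can choose $c_1$ and $c_2$ so that
$$\eta':=\eta\sqrt{6\kappa\Delta}\le\frac{(1-\rho)\lambda}8,\qquad\beta_i(g)\le\frac{(1-\rho)\lambda}8,\qquad2\sqrt{\kappa\Delta}\,\theta^{g/2-1}\le\frac{1-\rho}2.\tag{6.6}$$

*Step 2: the restricted problem.* Substitute $w_i=\hat\Sigma_{ii}^{1/2}f$ and $w_j=-\hat\Sigma_{jj}^{1/2}h_j$. Then $\|w_i\|=1$, and (3.1) becomes
$$\tfrac12\langle w,\hat Rw\rangle+\lambda\sum_{j\ne i}\|w_j\|.$$
Let $w$ be its unique minimizer subject to $w_k=0$ for $k\notin\bar N_i$. Comparison with $h=0$ gives $\langle w,\hat Rw\rangle\le1$. Thus $\|w\|^2\le3\kappa$ and $\sum_l\|w_l\|\le\sqrt{6\kappa\Delta}$.

Put $Z=\sum_lw_l\in L^2(\bar N_i)$, $z_k=E_kZ$ and $\hat z_k=(\hat Rw)_k$. Then $\|\hat z_k-z_k\|\le\eta'$ for all $k$. The optimality conditions give
$$\|\hat z_j\|\le\lambda,\qquad\langle w_j,\hat z_j\rangle\le0\qquad(j\in N=N_i).\tag{6.7}$$
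Let $f^*$ and $U$ be as in Section 6.2, for the response $w_i$. Then
$$Z=U+\sum_{j\in N}(f_j^*+w_j),\qquad f_N^*+w_N=R_{NN}^{-1}z_N.\tag{6.8}$$

*Step 3: proof of (a).* Let $k\notin\bar N_i$. By (6.3), (6.6), (6.8) and Theorem 4.1(c),
$$\|\hat z_k\|\le\eta'+\beta_i(g)+\frac{1+\rho}2(\lambda+\eta')\le\frac{1+\rho}2\lambda+\frac{3(1-\rho)}8\lambda<\lambda.$$
Hence $w$ solves the unrestricted problem. All solutions have the same centred fitted values, and therefore the same $\hat z$. By the strict inequality they vanish outside $\bar N_i$, so they equal $w$.

*Step 4: proof of (b).* Suppose that $w_j=0$. By (6.8), $\|f_j^*\|\le2\kappa\sqrt\Delta\lambda$. By (6.4), $\|B_{ij}w_i-f_j^*\|\le\lambda$. Moreover $\|w_i-f\|\le2a\le\lambda$ and $\|B_{ij}\|\le\sqrt\kappa$. Together these give $\|B_{ij}f\|\le4\kappa\sqrt\Delta\lambda$.

*Step 5: proof of (c).* Let $f=\hat f_{ij}$, so that $w_i$ is a leading right singular vector of $\hat R_{ji}$. By (6.7), $\langle w_i,\hat z_i\rangle\ge\langle w,\hat Rw\rangle\ge1/(3\kappa)$. Hence
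$$\|\hat R_{ji}\hat z_i\|\ge\|\hat R_{ji}\|\,\langle w_i,\hat z_i\rangle\ge\frac{r_{ij}-\eta}{3\kappa}.$$
Suppose that $w_j=0$. Then (6.5) applies to $Z$. Since $\|z_i\|\le\|Z\|\le\sqrt3\kappa$ and $\tau_{g-2}\le\beta_i(g)\le\lambda$,
$$\|\hat R_{ji}\hat z_i\|\le\|\hat z_j\|+2\eta'+(\tau_{g-2}+\eta)\|Z\|\le\tfrac72\kappa\lambda.$$
The last two displays give $r_{ij}<11\kappa^2\lambda$, which proves (c). ∎

### 6.5 Proof of Corollary 4.1

We may assume $c_2\ge1$. Put
$$\lambda=\frac{r}{11\kappa^2},\qquad\varepsilon=\frac{\lambda}{3c_2\sqrt\Delta},\qquad A=A(\varepsilon/2),\qquad h=\frac{\varepsilon}{8A}.$$
Choose $m$ with $\sum_{q>m}c_0q^{-\nu}\le h^2/2$. Let $K$ be the number of cubes and set $\omega=h^2/(3K)$.

Let $\Pi$ and $\hat\Pi$ be projections on $m$ leading eigenfunctions of $\Sigma^j$ and of its estimate $\hat\Sigma^j$. Since $\mathrm{tr}((\Pi-\hat\Pi)\hat\Sigma^j)\le0$, a new curve satisfies
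$$E\|X^j-\hat\Pi X^j\|^2=\mathrm{tr}((I-\hat\Pi)\Sigma^j)\le\frac{h^2}2+\sqrt{2m}\,\|\hat\Sigma^j-\Sigma^j\|_{HS}.$$
For a subsample of size $n'$, the bounded differences inequality gives
$$P\big(\|\hat\Sigma^j-\Sigma^j\|_{HS}>n'^{-1/2}+t\big)\le e^{-n't^2/2}.$$
Given the first subsample, Hoeffding's inequality shows that all cube frequencies are within $\omega$ of their probabilities, except with probability $2pKe^{-2n'\omega^2}$. The most frequent cube has frequency at least $1/K\ge2\omega$. For $n\ge C\log(p/\delta)$, the following therefore hold for all $j$ with probability at least $1-\delta/2$:

- the mean squared reconstruction error is at most $h^2$;
- each final cell has probability at least $\omega$;
- the cubes that were merged into the most frequent one have total probability at most $3K\omega=h^2$.

The second property gives $M=1/\omega$. Let $u$ be as in Assumption 4.3(ii). On each cell, replace $u$ by its value at the curve in the range of $\hat\Pi$ whose scores are the centre of the cell's retained cube. By the first and third properties, the $L^2$ error is at most $2Ah+2Ah=\varepsilon/2$. Centring this step function does not increase its distance from $E_jf$. Thus Assumption 4.2 holds, conditionally on the first two subsamples.

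For $C$ large, each of the three terms on the left of (4.2), with $n'$ and $\delta/2$ in place of $n$ and $\delta$, is at most $\lambda/3$. The graph has no triangles, and $g_i\ge g$ for all $i$. Theorem 4.2(a) and (c) give $\hat{\mathsf E}=\mathsf E$ with total probability at least $1-\delta$. ∎
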